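# A Conic Proof of the Convex Formulation for Constrained MDPs with Continuous Probability Modulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Marecki, Petrik, and Subramanian that a constrained MDP with continuously modulated transition probabilities and concave rewards is solved exactly by a convex program. The proof attaches one convex cone to each state and shows that the optimization depends on the actions and rewards only through these cones. For concave rewards, a single identity for the cone gives both the correctness and the convexity of the program. No existence theorem, derandomization lemma, or separate convexity lemma is needed. The same authors' reductions to extreme points and to concave envelopes follow because neither operation changes the cones.

## 1 Introduction

In some decision problems, such as the servicing of delinquent loans, an action is itself a distribution over the next state. The decision maker pays to choose this distribution and must keep the probabilities of undesirable states below given limits. These probabilities are polynomials in the chosen actions, so the problem is not convex as posed.

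Marecki, Petrik, and Subramanian [7] model this problem as a constrained Markov decision process (CMDP). Their main result [7, Theorem 4.6] states that, for concave rewards, a convex program in the joint probabilities of consecutive states yields an optimal deterministic policy. Their proof has four ingredients:

1. a quoted theorem that an optimal randomized Markov policy exists;
2. a lemma that derandomizes this policy and compares the two returns;
3. a quoted correspondence between policies and visitation probabilities;
4. a lemma that the homogeneous extension of a concave function is concave.

Their theorems on affine and on non-concave rewards each require further constructions and comparisons of policies.

We work instead with the cone generated by the action–reward pairs of a state. This cone is convex by construction, whatever the rewards are. The first ingredient then disappears, and the third becomes a short induction. The second and the fourth turn out to be one fact, which does not involve policies: for concave rewards, a sum of generators can be merged into a single term. The two other theorems become equalities between cones. The only outside result in these proofs is the separation of a point from a convex set, and it is needed only for policies that use infinitely many actions.

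The tools are classical, and our contribution is the simpler argument. Optimizing over visitation probabilities and normalizing them to obtain a policy is the standard method for CMDPs [1, 2]. The closest precursor is the linear program of Wolfe and Dantzig [11], in which the transition probabilities of each state range over a finite set or a polyhedron; our cones extend their idea of combining the available columns state by state. The cone construction of a homogeneous extension is textbook convex analysis [8, Section 5]. Transition flows also serve as variables in online learning [9], and convexification of costs by randomization is used in unconstrained shortest path problems [5, Section 2.2]. Finally, finitely supported policies are known to suffice in much more general models, by considerably longer arguments [3, 6]. None of these results is assumed here.

Section 2 fixes the model, and Section 3 gives the conic formulation. Section 4 proves the main theorem. Sections 5 and 6 derive the results for affine and non-concave rewards.

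## 2 Framework

In this section, we recall the model of [7] and define the quantities that summarize a policy. We write $\mathbf 1$ for a vector of ones, and $\mathbb R_+C=\{\lambda a:\lambda\ge0,\ a\in C\}$ for a set $C$.

The states at times $t=1,\dots,T$ form disjoint finite sets $\mathcal S_t$. Let $\mathcal N=\mathcal S_1\cup\dots\cup\mathcal S_{T-1}$ be the non-terminal states. For $s\in\mathcal S_t$ with $t<T$, let $\Delta_s$ be the simplex of probability vectors on $\mathcal S_{t+1}$. The state $s$ has a nonempty action set $\mathcal A(s)\subseteq\Delta_s$ and a reward function $r(s,\cdot):\mathcal A(s)\to\mathbb R$. The action sets in [7] are compact, but our proofs do not use this.

The initial state $S_1$ has distribution $\alpha$. At time $t<T$, a *policy* chooses an action $A_t\in\mathcal A(S_t)$, possibly at random and depending on the history. The state $S_{t+1}$ is then drawn from the distribution $A_t$. So that returns are defined, we consider policies whose rewards $r(S_t,A_t)$ are integrable. This is automatic for bounded Borel rewards and for policies that use finitely many actions.

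**Definition 2.1.** The *return* of a policy $\pi$ is $\rho(\pi)=\mathbf E\big[\sum_{t<T}r(S_t,A_t)\big]$. Its *visitation probabilities* are $d_\pi(s)=\mathbf P[S_t=s]$ for $s\in\mathcal S_t$. Given sets of states $\mathcal Q_i$ and bounds $q_i$, the policy is *feasible* if $d=d_\pi$ satisfies the quality constraints

$$\sum_{s\in\mathcal Q_i}d(s)\le q_i\qquad(i\in\mathcal I).\tag{2.1}$$

It is *optimal* if it is feasible and no feasible policy has a larger return.

Every policy we construct is Markov. The results therefore hold both for optimization over randomized Markov policies, as in [7], and for optimization over all policies.

For $s\in\mathcal S_t$ with $t<T$, define a vector $u_\pi(s)$ and a number $w_\pi(s)$ by

$$\big(u_\pi(s),\,w_\pi(s)\big)=\mathbf E\Big[\mathbb I\{S_t=s\}\cdot\big(A_t,\ r(S_t,A_t)\big)\Big].\tag{2.2}$$

Then $\rho(\pi)=\sum_{s\in\mathcal N}w_\pi(s)$. The entries of $u_\pi(s)$ are $u_\pi(s,s')=\mathbf P[S_t=s,\,S_{t+1}=s']$. Taking marginals shows that $(u_\pi,d_\pi)$ satisfies the *flow constraints*

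$$\begin{aligned}
d(s)&=\alpha(s)&&(s\in\mathcal S_1),\\
d(s)&=\mathbf 1^{\mathsf T}u(s)&&(s\in\mathcal N),\\
d(s')&=\textstyle\sum_{s\in\mathcal S_t}u(s,s')&&(s'\in\mathcal S_{t+1},\ t<T).
\end{aligned}\tag{2.3}$$

## 3 CMDPs with Arbitrary Rewards

In this section, we express the CMDP as a linear optimization problem over convex cones. We assume nothing about the shape of the action sets or the rewards.

Let $C$ be a nonempty subset of a probability simplex, and let $g:C\to\mathbb R$. Define $K(C,g)$ as the set of pairs $(v,z)$ that have a *representation*

$$v=\sum_k\lambda_ka_k,\qquad z\le\sum_k\lambda_k\,g(a_k),\tag{3.1}$$

with finitely many $a_k\in C$ and $\lambda_k\ge0$. Representations can be scaled and concatenated, so $K(C,g)$ is a convex cone. Since each $a_k$ is a probability vector, the weights always satisfy $\sum_k\lambda_k=\mathbf 1^{\mathsf T}v$.

Let $K(s)=K(\mathcal A(s),r(s,\cdot))$ and consider the program

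$$\max_{u,d,w}\ \sum_{s\in\mathcal N}w(s)\quad\text{s.t.}\quad(2.1),\ (2.3),\quad\big(u(s),w(s)\big)\in K(s)\quad(s\in\mathcal N).\tag{3.2}$$

**Theorem 3.1.**

*(a) If $\pi$ is a feasible policy, then $(u_\pi,d_\pi,w_\pi)$ is feasible in (3.2) and has objective value $\rho(\pi)$.*

*(b) Let $(u,d,w)$ be feasible in (3.2), and choose a representation (3.1) of each pair $(u(s),w(s))$. Let $\pi$ be a Markov policy that takes $a_k$ in state $s$ with probability $\lambda_k/d(s)$, and acts arbitrarily when $d(s)=0$. Then $\pi$ is feasible, $u_\pi=u$, $d_\pi=d$, and $\rho(\pi)\ge\sum_sw(s)$.*

*Consequently, the CMDP and (3.2) have the same optimal value, and both constructions preserve optimality.*

Part (a) uses a classical fact [4, 10], which we include with its usual proof. For a random vector with finitely many values, it is just convexity.

**Lemma 3.2.** *If an integrable random vector $X$ takes values in a convex set $K\subseteq\mathbb R^n$, then $\mathbf E[X]\in K$.*

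*Proof.* Translate so that $\mathbf E[X]=\mathbf 0$, and let $V$ be a linear subspace of least dimension that contains $X$ almost surely. Suppose $\mathbf 0\notin K$. Separating the origin from the nonempty convex set $K\cap V$ within $V$ gives a nonzero $\ell\in V$ with $\ell^{\mathsf T}x\ge0$ for all $x\in K\cap V$ [8, Theorem 11.3]. Then $\ell^{\mathsf T}X$ is almost surely nonnegative and has mean zero, so it vanishes almost surely. This contradicts the minimality of $V$. □

*Proof of Theorem 3.1.* (a) The random vector in (2.2) is either zero or a pair $(a,r(s,a))$ with $a\in\mathcal A(s)$. It therefore lies in $K(s)$, and so does its mean by Lemma 3.2. The other constraints and the objective value were noted in Section 2.

(b) The weights at $s$ sum to $\mathbf 1^{\mathsf T}u(s)=d(s)$. Hence $\pi$ is well defined, and all weights vanish when $d(s)=0$. Suppose that $d_\pi=d$ on $\mathcal S_t$, as is true for $t=1$. Then, for $s\in\mathcal S_t$,

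$$u_\pi(s)=\sum_k\lambda_ka_k=u(s),\qquad w_\pi(s)=\sum_k\lambda_k\,r(s,a_k)\ge w(s).$$

Summing the first equation over $s\in\mathcal S_t$ gives $d_\pi=d$ on $\mathcal S_{t+1}$. By induction, $u_\pi=u$, $d_\pi=d$, and $w_\pi\ge w$, which proves (b). □

## 4 CMDPs with Concave Rewards

In this section, we prove the main theorem by computing the cone of a concave function.

The *homogeneous extension* of $g:C\to\mathbb R$ is the function on $\mathbb R_+C$ given by

$$\bar g(v)=\mathbf 1^{\mathsf T}v\cdot g\Big(\frac{v}{\mathbf 1^{\mathsf T}v}\Big),\qquad\bar g(\mathbf 0)=0.$$

As in [7], we write a convex action set as $\mathcal A(s)=\{a\in\Delta_s:f_s^j(a)\le0,\ j\in\mathcal J\}$, where the functions $f_s^j$ are convex on $\Delta_s$. The program [7, (4.3)] is

$$\max_{u\ge0,\,d\ge0}\ \sum_{s\in\mathcal N}\bar r(s,u(s))\quad\text{s.t.}\quad(2.1),\ (2.3),\quad\bar f_s^j(u(s))\le0\quad(s\in\mathcal N,\ j\in\mathcal J).\tag{4.1}$$

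For $u(s)\ge\mathbf 0$, the last constraints say exactly that $u(s)\in\mathbb R_+\mathcal A(s)$.

**Theorem 4.1** ([7, Theorem 4.6]). *Let every $\mathcal A(s)$ be convex and every $r(s,\cdot)$ be concave. Then (4.1) is a convex program. If $(u^\star,d^\star)$ is an optimal solution, then the deterministic policy*

$$\pi(s)=u^\star(s)/d^\star(s),$$

*with any action chosen where $d^\star(s)=0$, is optimal, and $\rho(\pi)$ is the optimal value of (4.1).*

*Proof.* For a concave function $g$ on a convex set $C$, we claim that

$$K(C,g)=\{(v,z):v\in\mathbb R_+C,\ z\le\bar g(v)\}.\tag{4.2}$$

The right side consists of the pairs that have a one-term representation, so it suffices to merge the terms of (3.1). Let $\lambda=\sum_k\lambda_k$. If $\lambda=0$, one term of weight zero will do. Otherwise $a=v/\lambda$ is a convex combination of the $a_k$, so $a\in C$ and $\sum_k\lambda_kg(a_k)\le\lambda g(a)$. This proves (4.2).

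The left side of (4.2) is convex, and the right side is the hypograph of $\bar g$. Hence $\bar g$ is concave. Taking $g=r(s,\cdot)$ and $g=-f_s^j$ shows that (4.1) is a convex program.

Also by (4.2), the program (3.2) is (4.1) with each objective term replaced by a variable $w(s)\le\bar r(s,u(s))$. Thus $(u^\star,d^\star)$, together with $w^\star(s)=\bar r(s,u^\star(s))$, is optimal in (3.2). Theorem 3.1, applied to the one-term representations $u^\star(s)=d^\star(s)\,\pi(s)$, shows that $\pi$ is optimal and has return $\sum_sw^\star(s)$. □

**Example 4.2.** In the loan model of [7], the actions satisfy $\|a-b\|_\infty\le\epsilon$ for a base distribution $b$. With the reward $-\|a-b\|_1$, the cone constraint at $s$ reads

$$u(s)\ge\mathbf 0,\qquad\|u(s)-d(s)\,b\|_\infty\le\epsilon\,d(s),\qquad w(s)\le-\|u(s)-d(s)\,b\|_1.$$

The cone is polyhedral, so (3.2) is a linear program.

*Remark* 4.3 (Existence). The existence of an optimal policy is now a consequence of the theorem. Suppose in addition that the action sets are compact, the rewards are upper semicontinuous, and some policy is feasible. Then the feasible set of (4.1) is nonempty and closed. It is bounded because the flow in each period has total mass one. Each $\bar r(s,\cdot)$ is upper semicontinuous, including at $\mathbf 0$, since $\bar r(s,v)\le\mathbf 1^{\mathsf T}v\cdot\max_a r(s,a)$. So (4.1) has an optimal solution.

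## 5 CMDPs with Affine Rewards

In this section and the next, we compare two CMDPs by comparing their cones. Each cone is closed under nonnegative combinations and under decreasing its last coordinate. Therefore, $K(C,g)\subseteq K(C',g')$ whenever $(a,g(a))\in K(C',g')$ for every $a\in C$.

**Theorem 5.1** ([7, Theorem 3.1]). *Let $\mathcal M_1$ be a CMDP whose action sets are polytopes and whose rewards are affine. Let $\mathcal M_2$ be its restriction to the extreme points of the action sets. The two CMDPs have the same optimal return. For every optimal policy of $\mathcal M_2$, some feasible deterministic policy of $\mathcal M_1$ has the same return.*

*Proof.* Each action is a convex combination of extreme points, and its reward is the same combination of their rewards. Hence the two CMDPs have the same cones and the same program (3.2). By Theorem 3.1, their optimal returns agree, and an optimal policy of $\mathcal M_2$ gives an optimal solution of this program. By (4.2), the solution has one-term representations in $\mathcal M_1$. Theorem 3.1(b) turns these into an optimal deterministic policy. □

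## 6 CMDPs with Non-concave Rewards

In this section, we show that passing to the concave envelope also leaves the cones unchanged.

The *concave envelope* $r^e(s,a)$ is the supremum of the numbers $z$ for which $(a,z)$ lies in the convex hull of the hypograph of $r(s,\cdot)$. The weights in any representation of $(a,z)$ sum to $\mathbf 1^{\mathsf T}a=1$, so this definition reads

$$r^e(s,a)=\sup\{z:(a,z)\in K(s)\}.\tag{6.1}$$

Given a CMDP $\mathcal M$, let $\mathcal M_e$ be the CMDP with rewards $r^e$, and let $\rho_e$ denote its return. As in [7, Section 5], we take the supremum to be attained. We discuss this condition after the proof.

**Assumption 1.** The supremum in (6.1) is attained for all $s\in\mathcal N$ and $a\in\mathcal A(s)$.

**Theorem 6.1** ([7, Theorem 5.3]). *Under Assumption 1, let $\pi_e^\star$ be an optimal Markov policy of $\mathcal M_e$. Then $\mathcal M$ has an optimal Markov policy $\pi^\star$ with the same transition probabilities as $\pi_e^\star$ and with $\rho(\pi^\star)=\rho_e(\pi_e^\star)$.*

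*Proof.* The cone of $\mathcal M_e$ at $s$ contains $K(s)$ because $r^e\ge r$. It is contained in $K(s)$ because $(a,r^e(s,a))\in K(s)$ by Assumption 1. So the two CMDPs have the same program (3.2).

Apply Theorem 3.1(a) to $\pi_e^\star$ in $\mathcal M_e$, and then Theorem 3.1(b) in $\mathcal M$. This gives an optimal policy $\pi^\star$ with the same return and the same $(u,d)$. Where $d(s)>0$, both policies have transition probabilities $u(s)/d(s)$. Where $d(s)=0$, let $\pi^\star$ copy $\pi_e^\star$. □

Assumption 1 holds when $\mathcal A(s)$ is compact and $r(s,\cdot)$ is upper semicontinuous. Indeed, by Carathéodory's theorem, a point in the convex hull of a subset of $\mathbb R^m$ is a convex combination of $m+1$ points of that subset. With the number of terms fixed in this way, (6.1) maximizes the upper semicontinuous function $\sum_k\lambda_kr(s,a_k)$ over a compact set.

In [7], attainment is inferred from compactness and boundedness alone. The next example shows that these do not suffice, and that the theorem is false if attainment is dropped.

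**Example 6.2.** Take one initial state, two terminal states, and no quality constraints. Identify the action $(1-x,x)$ with $x\in[0,1]$. Let $r(x)=x^2-x$ for $x<1$, and let $r(1)=-1$.

For $x<y<1$, the mixture of the actions $0$ and $y$ with mean $x$ earns $x(y-1)$, which tends to $0$ as $y\to1$. Since $r\le0$, it follows that $r^e(x)=0$ for $x<1$. So the action $1/2$ is optimal in $\mathcal M_e$, with return $0$. A policy of $\mathcal M$ with the same transition probabilities must choose $x>0$ with positive probability, and its return is therefore negative.

For bounded rewards without Assumption 1, our argument gives an approximate statement. For every $\delta>0$ we have $(a,r^e(s,a)-\delta)\in K(s)$. A feasible solution of (3.2) for $\mathcal M_e$ thus becomes feasible for $\mathcal M$ when each $w(s)$ is decreased by $\delta\,d(s)$. Hence the optimal values still agree, and the transition probabilities of $\pi_e^\star$ can be reproduced in $\mathcal M$ with a loss in return of at most $\delta(T-1)$.

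## 7 Conclusion

We proved the three theorems of [7] by treating policies only once, in Theorem 3.1. What remains in each case is a statement about the cone of a single state. For concave rewards, the cone is the hypograph of the extended reward. For affine rewards, the extreme actions give the same cone as all actions. Replacing a reward by its attained concave envelope does not change the cone.

The argument does not alter the computational picture. The program (3.2) is convex for all rewards, but solving it efficiently still requires a tractable description of the cones.
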